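# Conjugate-Gradient-Type Rates for the LP-Based Successive Overrelaxation Method for Positive Semidefinite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shiau's method for the positive semidefinite linear complementarity problem alternates between a linear feasibility subproblem and a line search. Its convergence theorem assumes bounded subproblem solutions and states no rate. Suppose that each subproblem is solved by projecting the previous solution. We show that the complementarity gap after $N$ subproblems is then at most $48\lambda_1R^2/N^2$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of the symmetric part of the matrix and $R$ is the distance from the feasible starting point to the solution set. The method also adapts to the spectrum: if $\lambda_j\le Lj^{-\alpha}$, the gap is $O(LR^2/N^{2+\alpha})$. This order is optimal among methods confined to the span of their gradients and projections. The spectral rate follows from an inequality that holds for arbitrary subproblem solutions and is sharp for every spectrum, up to absolute constants and the term of the largest eigenvalue. If the subproblems are solved to a fixed tolerance by warm-started SOR with the most-violation rule, the same orders hold within a logarithmic factor, until the gap is proportional to the tolerance.

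**Key Words.** Linear complementarity, Frank–Wolfe method, successive overrelaxation, acceleration, spectral convergence rates.

## 1. Introduction

Given a real $n\times n$ matrix $M$ and a vector $q$, the linear complementarity problem (LCP) asks for $x$ with
$$x\ge0,\qquad Mx+q\ge0,\qquad f(x):=x^T(Mx+q)=0. \tag{1}$$
Throughout, $M$ is positive semidefinite, not necessarily symmetric, and $S=\{x\ge0: Mx+q\ge0\}$ is nonempty. The solution set $\bar S$ is then nonempty (Ref. 1, Theorem 3.1.2). Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $H=(M+M^T)/2$, and let $R$ be the distance from a starting point $x^0\in S$ to $\bar S$.

Pivoting and interior-point methods (Refs. 1–3) solve (1) through a sequence of linear systems, whose factors may be dense. Successive overrelaxation (SOR) preserves sparsity, but its classical theory concerns symmetric matrices (Ref. 4). For the general case, Shiau (Ref. 5) proposed finding by SOR a point $y^k\in S$ at which the linearization of $f$ at $x^k$ is nonpositive, and then minimizing $f$ between $x^k$ and $y^k$. His Theorem 2.1 says that $f(x^k)\to0$ if $\{y^k\}$ is bounded. The argument is that of Frank and Wolfe (Ref. 6), and its quantitative form gives the rate $O(1/N)$.

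Other methods have better known rates. Accelerated projected gradients (Ref. 7) reach $O(\lambda_1R^2/N^2)$ with $N$ projections. The accelerated level methods of Lan (Ref. 8) and of Deng, Lan and Lin (Ref. 9) reach the same order in $N$ with subproblems like Shiau's, and they are the closest earlier work. These methods use a designed extrapolation step, and their bounds involve the spectrum only through $\lambda_1$. Linear rates are also known, with constants that depend on an error bound (Ref. 10).

Without constraints, conjugate gradients do better. The usual polynomial argument gives $O(\lambda_{r+1}R^2/(N-r)^2)$ for all $r<N$ simultaneously; see Ref. 11 for outlying eigenvalues and Ref. 12 for a related method that uses the optimal value. Siegel and Xu (Ref. 13) proved a gain of a similar kind for the orthogonal greedy algorithm, which reoptimizes over all earlier directions.

We show that, on problem (1), Shiau's method is accelerated and adapts to the spectrum, although it has no extrapolation step, stores no old directions, and is given no spectral information. If $y^k$ is the solution of its subproblem nearest to $y^{k-1}$, no boundedness assumption is needed, the iterates converge to a solution, and
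$$f(x^N)\le\frac{48\lambda_1R^2}{N^2},\qquad f(x^N)\le C(p)\Big(\frac1N\sum_{j=1}^N\lambda_j^p\Big)^{1/p}\frac{R^2}{N^2}\quad\text{for every }p>0.$$
For example, $f(x^N)=O(\operatorname{tr}(M)R^2/N^3)$.

Section 2 proves the underlying inequalities for arbitrary $y^k$. Section 3 applies them to projections and to inexact SOR, and Section 4 gives lower bounds. Our rates count subproblems rather than arithmetic operations. The proofs use the complementarity structure, whereas Theorem 2.1 of Ref. 5 is stated for any convex quadratic program with optimal value zero. Remark 5.1 shows that the spectral bound is false in that generality.

As for notation, $\|\cdot\|$ is the Euclidean norm, $\|x\|_H^2=x^THx$, and superscripts index vectors. We put $\lambda_j=0$ for $j>n$, and $\ln_+u=\ln\max\{1,u\}$.

## 2. Method and Convergence Theorems

Define
$$B(y,z)=\tfrac12\big[y^T(Mz+q)+z^T(My+q)\big].$$
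This function is symmetric and affine in each argument, and $B(x,x)=f(x)$. Direct expansion gives
$$f(x)+\nabla f(x)^T(y-x)=2B(x,y)-f(x), \tag{2}$$
$$\Big\|\sum_j\theta_jz^j\Big\|_H^2=\sum_{j,k}\theta_j\theta_kB(z^j,z^k)\qquad\text{whenever }\sum_j\theta_j=0. \tag{3}$$
The complementarity structure enters through one inequality:
$$B(y,z)\ge0\qquad\text{for all }y,z\in S. \tag{4}$$

### 2.1 Iterative Scheme

Start from $x^0\in S$ and put $y^{-1}=x^0$.

**Step 1.** Stop if $f(x^k)\le0$. Otherwise choose $y^k$ in
$$S_k=\{y\in S:\ f(x^k)+\nabla f(x^k)^T(y-x^k)\le0\}.$$

**Step 2.** Let $t_k$ minimize $f(x^k+t(y^k-x^k))$ over $0\le t\le1$. Set $x^{k+1}=x^k+t_k(y^k-x^k)$ and repeat.

This is the scheme of Ref. 5. The inequality defining $S_k$ is called the cut, and by convexity every solution of (1) satisfies it. We also consider a *damped* scheme, which searches over $0\le t\le\frac12$ when $k\ge1$. Put $s=2$ for the original scheme and $s=1$ for the damped one. Write
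$$f_k=f(x^k),\quad G_{jk}=B(y^j,y^k),\quad c_k=\|y^k-x^k\|_H^2,\quad V_N=\sum_{k=0}^{N-1}\|y^k-y^{k-1}\|^2 .$$

To cover inexact subproblem solutions, we allow $y^k\notin S_k$. For $\eta\ge0$, a run of $N$ steps is called *$\eta$-accurate* if
$$G_{jk}\ge-\eta\quad(-1\le j,k<N),\qquad 2B(x^k,y^k)-f_k\le\eta\quad(0\le k<N).$$
An *exact* run, in which every $y^k\in S_k$, is $0$-accurate by (2) and (4).

Adding the same constant to $f$ and $B$ affects neither the line search nor (2) and (3). The three lemmas of this section allow such a shift, and assume that after it
$$f_N>0,\qquad G_{jk}\ge0\quad(-1\le j,k<N),\qquad B(x^k,y^k)\le\tfrac23f_k\quad(0\le k<N). \tag{5}$$
The values $f_k$ are nonincreasing, and $x^k$ is a convex combination of $y^{-1},\dots,y^{k-1}$. Hence (5) gives $\beta_k:=B(x^k,y^k)/f_k\in[0,\frac23]$.

**Lemma 2.1.** Assume (5) and let $0\le k<N$. Then $t_k>0$ and $f_{k+1}\le(1-t_k/3)f_k$. If $t_k$ is interior to its search interval, then
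$$t_kc_k=(1-\beta_k)f_k,\qquad f_{k+1}=[1-(1-\beta_k)t_k]f_k=B(x^{k+1},y^k), \tag{6}$$
$$t_kG_{kk}=f_{k+1}-(1-t_k)\beta_kf_k=[1-\beta_k+(2\beta_k-1)t_k]f_k. \tag{7}$$
In particular, if $t_k<\frac12$, then $f_k/3\le t_kG_{kk}\le f_k$.

*Proof.* By (2), the function minimized in Step 2 is $f_k-2(1-\beta_k)f_kt+c_kt^2$. So $t_k>0$ and $t_kc_k\le(1-\beta_k)f_k$, with equality at an interior minimizer. This gives the bound on $f_{k+1}$ and its value in (6). Setting $t=1$ gives $G_{kk}=c_k+(2\beta_k-1)f_k$, which yields (7). Then $B(x^{k+1},y^k)=(1-t_k)\beta_kf_k+t_kG_{kk}=f_{k+1}$. For $t_k<\frac12$, the bracket in (7) lies between $1-\beta_k$ and $\frac12$. □

**Theorem 2.1. Acceleration Theorem.** Every exact run of $N\ge1$ steps of the original scheme satisfies
$$f(x^N)\le\frac{48\lambda_1V_N}{(N+1)(N+2)}.$$

*Proof.* We may assume $f_N>0$. Then (5) holds without a shift, and $\beta_k\le\frac12$. Put $t_{-1}=1$ and $x^{-1}=x^0$. For $-1\le j<N$ we have
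$$t_jG_{jj}\ge f_{j+1}/2. \tag{8}$$
Indeed, if $t_j=1$ then $G_{jj}=f_{j+1}$. Otherwise (6) gives $(1-t_j)f_j\le f_{j+1}$, and (7) applies.

Let $D_k=\|y^k-y^{k-1}\|_H^2$. Fix $1\le k<N$ and put $\Delta_k=2(D_k+D_{k-1})$. By (3),
$$2G_{jk}\ge G_{jj}+G_{kk}-\Delta_k\qquad(j=k-1,\ k-2).$$
The point $x^k$ is a convex combination of $y^{k-1}$, $y^{k-2}$ and $x^{k-2}$, in which the first two weights are $u=t_{k-1}>0$ and $v=(1-u)t_{k-2}$. By the cut, (4) and (8),
$$f_k\ge2B(x^k,y^k)\ge2uG_{k-1,k}+2vG_{k-2,k}\ge(u+v)(G_{kk}-\Delta_k)+\tfrac12f_k+\tfrac12(1-u)f_k.$$
Hence $G_{kk}\le\Delta_k+f_k/2$. For every $t\in[0,1]$, it follows that
$$f_{k+1}\le(1-t)^2f_k+2t(1-t)B(x^k,y^k)+t^2G_{kk}\le(1-t+t^2/2)f_k+t^2\Delta_k.$$
Take $t=2/(k+1)$. The coefficient of $f_k$ is then $(k^2+1)/(k+1)^2\le(k+1)/(k+3)$, so
$$(k+2)(k+3)f_{k+1}\le(k+1)(k+2)f_k+12\Delta_k.$$
Also $f_1\le G_{00}=D_0+(2\beta_0-1)f_0\le D_0$. Summation gives
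$$(N+1)(N+2)f_N\le6D_0+12\sum_{k=1}^{N-1}\Delta_k\le48\sum_{k=0}^{N-1}D_k\le48\lambda_1V_N.\qquad\square$$

The final telescoping is the usual one for accelerated methods (Refs. 7–8). The new step is the bound on $G_{kk}$.

### 2.2 Dependence on the Whole Spectrum

The cut bounds a weighted average of the numbers $G_{jk}$, $j<k$. Since these numbers are nonnegative, they cannot cancel, and many of the $y^k$ must be nearly orthogonal with respect to $B$. This forces $H$ to have many large eigenvalues. Ref. 13 similarly plays the independence of the selected directions against compactness, but there the independence comes from explicit orthogonalization.

Put $\rho_{jk}=G_{jk}/\sqrt{G_{jj}G_{kk}}$ whenever the denominator is positive.

**Lemma 2.2.** Assume (5). Let $r\ge1$ be an integer and $\gamma>0$. Suppose that $J\subseteq\{0,\dots,N-1\}$ has at least $512r$ elements and that
$$G_{kk}\ge\gamma,\qquad\sum_{j\in J,\ j<k}\rho_{jk}\le4\qquad\text{for all }k\in J.$$
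Then $2r^2\gamma\le\lambda_rNV_N$.

*Proof.* Color $J$ with 32 colors in increasing order. Give $k$ a color for which the sum of $\rho_{jk}$ over the earlier $j$ of that color is at most $\frac18$. Some color class has $m\ge16r$ elements. On this class, the off-diagonal entries of $(\rho_{jk})$ sum to at most $m/4$, so at least half the rows have off-diagonal sum at most $\frac12$. Let $J'$ consist of $8r$ such indices. By Gershgorin's theorem,
$$\sum_{j,k\in J'}\theta_j\theta_kG_{jk}\ge\frac12\sum_{k\in J'}G_{kk}\theta_k^2\ge\frac\gamma2\sum_{k\in J'}\theta_k^2\qquad\text{for all }\theta. \tag{9}$$

Split $J'$, in increasing order, into $4r$ consecutive pairs $j<k$. The intervals $[j,k]$ are disjoint, so we can select $2r$ pairs with $k-j\le N/(2r)$. Let $Y$ be the matrix whose columns are the corresponding differences $y^k-y^j$. The Cauchy–Schwarz inequality gives $\operatorname{tr}(Y^TY)\le NV_N/(2r)$. So there is an $r$-dimensional subspace $U\subset\mathbb R^{2r}$ on which
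$$\|Yu\|^2\le\frac{NV_N}{2r^2}\|u\|^2.$$
On the other hand, (3) and (9) give $\|Yu\|_H^2\ge\gamma\|u\|^2$ for all $u$. Thus $YU$ has dimension $r$, and the Rayleigh quotient of $H$ on $YU$ is at least $2r^2\gamma/(NV_N)$. The Courant–Fischer theorem completes the proof. □

Call step $k$ *short* if $t_k<\frac12$, and *long* otherwise.

**Lemma 2.3.** Assume (5). Let $1\le a<b\le N$, and suppose $t_k\le\frac12$ for $a\le k<b$. The number of short steps with $a\le k<b$ is at most
$$6156\sum_{r=1}^N\ln_+\frac{216\lambda_rNV_N}{r^3f_b}.$$

*Proof.* Put $A_a=1$. For $a\le k<b$, put $A_{k+1}=A_k/(1-t_k)$ and $w_k=t_kA_{k+1}$. Then
$$A_{k+1}=A_k+w_k,\qquad A_{k+1}x^{k+1}=A_kx^k+w_ky^k. \tag{10}$$
Set $h_k=w_k\sqrt{G_{kk}}$ and $\Phi_k=A_k^2f_k$. Expanding $B(x^{k+1},x^{k+1})$ by (10) gives
$$\Phi_{k+1}=\Phi_k+2A_kw_kB(x^k,y^k)+h_k^2\ge\Phi_k+h_k^2. \tag{11}$$
For $0\le t\le\frac12$, we have $(1-t)^{-2}(1-t/3)^9\le e^{3t}e^{-3t}=1$. By Lemma 2.1, $\Phi_kf_k^8$ is therefore nonincreasing, and so
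$$f_k\ge f_b(\Phi_b/\Phi_k)^{1/8}\qquad(a\le k\le b). \tag{12}$$

Let $k$ be short. Lemma 2.1 gives
$$w_kG_{kk}\ge A_{k+1}f_k/3>0. \tag{13}$$
By (10), (13) and $B(x^a,y^k)\ge0$,
$$\sum_{a\le j<k}w_jG_{jk}\le A_kB(x^k,y^k)\le\tfrac23A_kf_k\le2w_kG_{kk}.$$
Dividing by $\sqrt{G_{kk}}$ and keeping only the short $j$, we get $\sum_jh_j\rho_{jk}\le2h_k$.

By (11) and (13), the short steps are partitioned by the sets
$$J_\ell=\{k\text{ short}:\ a\le k<b,\ \ 4^{-\ell}\Phi_b<h_k^2\le4^{1-\ell}\Phi_b\},\qquad\ell=1,2,\dots$$
Within $J_\ell$, the $h_k$ differ by a factor less than two. Hence $\sum_{j\in J_\ell,\,j<k}\rho_{jk}\le4$ for every $k\in J_\ell$.

If $k$ is the $i$-th smallest element of $J_\ell$, then (11) gives $\Phi_b\ge\Phi_{k+1}\ge i4^{-\ell}\Phi_b$. In particular, $|J_\ell|\le4^\ell$. Moreover, (13) and (12) give
$$G_{kk}=\frac{(w_kG_{kk})^2}{h_k^2}\ge\frac{\Phi_{k+1}f_{k+1}}{9h_k^2}\ge\frac{4^\ell f_b}{36}\Big(\frac{\Phi_{k+1}}{\Phi_b}\Big)^{7/8}\ge\frac{f_b}{36}\,i^{7/8}4^{\ell/8}. \tag{14}$$

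Now let $r\ge1$ be an integer with $|J_\ell|>1026(r-1)$. Then $r\le|J_\ell|\le\min\{N,4^\ell\}$. We claim that
$$1\le(4^\ell/r)^{1/8}\le X_r:=\frac{108\lambda_rNV_N}{r^3f_b}. \tag{15}$$
If $r\ge2$, then $|J_\ell|\ge513r$. Discard the first $r$ elements and apply Lemma 2.2 to the rest, with $\gamma=f_br^{7/8}4^{\ell/8}/36$ from (14). This proves (15).

If $r=1$, take any $k\in J_\ell$. Since $x^k$ is a convex combination of earlier points $y^j$,
$$\|y^k-x^k\|^2\le\max_{-1\le j<k}\|y^k-y^j\|^2\le NV_N.$$
Lemma 2.1 then gives $G_{kk}\le f_k/t_k\le3c_k\le3\lambda_1NV_N$, and (14) again proves (15).

For fixed $r$, no $\ell$ satisfies (15) if $X_r<1$. Otherwise at most $1+8\ln X_r/\ln4\le6\ln(2X_r)$ values of $\ell$ do. Therefore
$$\sum_\ell|J_\ell|\le1026\sum_{r=1}^N\#\{\ell:|J_\ell|>1026(r-1)\}\le6156\sum_{r=1}^N\ln_+(2X_r).\qquad\square$$

**Theorem 2.2. Spectral Convergence Theorem.** There is an absolute constant $C$ such that every $\eta$-accurate run of $N\ge1$ steps with $f(x^N)>5\eta$ satisfies
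$$N\le C\sum_{j=1}^N\Big(\ln_+\frac{C\lambda_jV_N}{N^2f(x^N)}\Big)^s. \tag{16}$$
Here $s=2$ for the original scheme and $s=1$ for the damped scheme.

*Proof.* Add $\eta$ to $f$ and $B$. After this shift, $f_k>6\eta$, $G_{jk}\ge0$, and
$$2B(x^k,y^k)-f_k\le2\eta\le f_k/3.$$
So (5) holds. It suffices to prove (16) with $f(x^N)$ replaced by the shifted value $\varepsilon=f_N$, which is no smaller. Put $Z_r=216\lambda_rNV_N/(r^3\varepsilon)$.

In both schemes, step $0$ searches over $[0,1]$. Thus
$$f_1\le G_{00}\le c_0+2\eta\le\lambda_1V_N+f_1/3.$$
Hence $f_1\le2\lambda_1V_N$ and $Z_1\ge108f_1/\varepsilon$. By Lemma 2.1, a long step multiplies $f$ by at most $\frac56\le e^{-1/6}$. So step $0$ and the later long steps together number at most $1+6\ln(f_1/\varepsilon)\le6\ln Z_1$.

For the damped scheme, Lemma 2.3 with $a=1$ and $b=N$ counts all remaining steps, if there are any. For the original scheme, divide the remaining steps into maximal blocks of consecutive short steps, numbered $i=0,1,\dots$ from the last. Block $i$ is followed by at least $i$ long steps, so it ends with $f_b\ge e^{i/6}\varepsilon$. Apply Lemma 2.3 to each block and use
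$$\sum_{i\ge0}\ln_+(e^{-i/6}Z)\le\ln_+Z+3(\ln_+Z)^2\le3(\ln_+3Z)^2.$$
In both cases, with $C_0=20000$, we obtain
$$N\le C_0\sum_{r=1}^N(\ln_+3Z_r)^s. \tag{17}$$

Put $K=72C_0$ and $C=648K^3$. Then
$$3Z_r=\frac{C\lambda_rV_N}{N^2\varepsilon}\Big(\frac N{Kr}\Big)^3.$$
For $s\in\{1,2\}$, we have $(\ln_+uv)^s\le2(\ln_+u)^s+2(\ln_+v)^s$ and
$$\sum_{r\ge1}\Big(3\ln_+\frac N{Kr}\Big)^s\le3^s\int_0^{N/K}\Big(\ln\frac N{Ku}\Big)^sdu\le\frac{18N}K.$$
So the factors $(N/(Kr))^3$ contribute at most $36C_0N/K=N/2$ to the resulting bound in (17). Moving this term to the left and using $4C_0\le C$ gives (16). □

The constant obtained here is very large, and we have not tried to reduce it.

**Corollary 2.1.** Under the hypotheses of Theorem 2.2:

(a) For every $p>0$, there is a constant $C(p)$, depending only on $p$, such that
$$f(x^N)\le C(p)\Big(\frac1N\sum_{j=1}^N\lambda_j^p\Big)^{1/p}\frac{V_N}{N^2}.$$
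In particular, $f(x^N)\le C(1)\operatorname{tr}(M)V_N/N^3$.

(b) If $\alpha>0$ and $\lambda_j\le Lj^{-\alpha}$ for all $j$, then $f(x^N)=O(LV_N/N^{2+\alpha})$, with a constant depending only on $\alpha$.

(c) For every integer $r\ge1$,
$$f(x^N)\le\frac{CV_N}{N^2}\max\Big\{\lambda_{r+1},\ \lambda_1\exp\Big[-\Big(\frac N{Cr}\Big)^{1/s}\Big]\Big\}.$$

*Proof.* For (a), bound $(\ln_+u)^s$ in (16) by a constant multiple of $u^p$. For (b), take $p=1/(2\alpha)$ and use $\sum_{j\le N}j^{-1/2}\le2\sqrt N$. For (c), suppose that $f(x^N)>C\lambda_{r+1}V_N/N^2$. Then at most $r$ terms of (16) are nonzero, and none exceeds the first. Solving for $f(x^N)$ gives the claim. □

Under Shiau's hypothesis that $\{y^k\}$ is bounded, $V_N=O(N)$. Corollary 2.1 thus gives rates under his own assumption, for example $O(N^{-1-\alpha})$ in case (b). We next show that a warm start gains another factor of $N$.

## 3. Computing $y^k$ by Projection and by SOR

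### 3.1 Projection

Let $y^k$ be the Euclidean projection of $y^{k-1}$ onto $S_k$. This point is the limit of Hildreth's method, an SOR method on the multipliers that uses one constraint at a time (Ref. 14). Projection onto a cut at the known optimal value goes back to Polyak (Ref. 15).

**Theorem 3.1.** With this choice of $y^k$, we have $V_N\le R^2$ for every $N$. Hence Theorems 2.1 and 2.2 and Corollary 2.1 hold with $\eta=0$ and with $R^2$ in place of $V_N$. In both schemes, $\{x^k\}$ either stops at a solution of (1) or converges to one.

*Proof.* Every $x^*\in\bar S$ lies in $S_k$, so
$$\|y^k-x^*\|^2+\|y^k-y^{k-1}\|^2\le\|y^{k-1}-x^*\|^2.$$
Summing, as in Lemma 1 of Ref. 8, gives $V_N\le R^2$.

Suppose that the run is infinite. Then $\{y^k\}$ and $\{x^k\}$ are bounded and $f_k\to0$, so every cluster point of $\{x^k\}$ is a solution. We finish with a standard argument for averaged sequences (cf. Ref. 16). Let $u,v$ be cluster points. Both $\|y^k-u\|$ and $\|y^k-v\|$ converge, and hence so does $\theta_k=(u-v)^Ty^k$. The numbers $\xi_k=(u-v)^Tx^k$ satisfy
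$$\xi_{k+1}=(1-t_k)\xi_k+t_k\theta_k.$$
They converge to $\lim\theta_k$ if $\sum t_k=\infty$, and they have summable increments otherwise. Thus $(u-v)^Tu=(u-v)^Tv$, and $u=v$. □

### 3.2 SOR with a Fixed Tolerance

Ref. 5 uses the relaxation method of Refs. 17–18 and suggests starting it at $y^{k-1}$. Write the inequalities defining $S_k$ as $a_i^Ty\le b_i$ with $\|a_i\|=1$. An inequality with zero normal holds on $\bar S$, hence everywhere, and is omitted. Fix $0<\mu<2$ and $\tau>0$.

**Algorithm 3.1.** Start from $z^0=y^{k-1}$. If $a_i^Tz^j-b_i\le\tau$ for all $i$, return $y^k=z^j$. Otherwise choose $i$ with $\delta_j:=a_i^Tz^j-b_i>\tau$, set $z^{j+1}=z^j-\mu\delta_ja_i$, and repeat.

The *most-violation rule*, one of the rules listed in Ref. 5, chooses $i$ to maximize $\delta_j$.

Let $x^*$ be the solution nearest to $x^0$, and let $U$ be the closed ball of radius $R$ about $x^*$. With $\|M\|_F$ the Frobenius norm, put
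$$\Theta=\max_{y,z\in U}\big(\|Mz+q\|_1+\|M\|_F\|y\|+\|\nabla f(z)\|\big),\qquad m_0=\frac{R^2}{\mu(2-\mu)\tau^2}.$$

**Theorem 3.2.** Let every $y^k$ be computed by Algorithm 3.1.

(a) Under any selection rule, the whole run uses at most $m_0$ relaxations, is $\Theta\tau$-accurate, and has $V_N\le4NR^2$. Every $x^k$ satisfies the normalized inequalities of $S$ within $\tau$.

(b) Under the most-violation rule,
$$V_N\le\frac{3\log_2(1+m_0)}{(2-\mu)^2}\,R^2.$$

Consequently, as long as $f(x^N)>5\Theta\tau$, Theorem 2.2 and Corollary 2.1 hold with these bounds in place of $V_N$.

*Proof.* (a) By convexity, $x^*$ satisfies every cut, even when $x^k\notin S$. So each relaxation gives
$$\|z^{j+1}-x^*\|^2\le\|z^j-x^*\|^2-\mu(2-\mu)\delta_j^2.$$
All points therefore stay in $U$, and summing over the whole run gives
$$\sum\delta_j^2\le\frac{R^2}{\mu(2-\mu)}. \tag{18}$$
This proves the bounds on the number of relaxations and on $V_N$. The assertion about $x^k$ follows by taking convex combinations.

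Let $y,z$ be any two of the points $y^k$, possibly equal. Let $w=Mz+q$, and let $M_i$ be the $i$-th row of $M$. Then $y_i\ge-\tau$ and $w_i\ge-\tau\|M_i\|$, so
$$y_iw_i\ge-\tau\big(|w_i|+\|M_i\|\,|y_i|\big).$$
Summing over $i$ and symmetrizing gives $B(y,z)\ge-\Theta\tau$. The $k$-th cut is violated at $y^k$ by at most $\tau\|\nabla f(x^k)\|\le\Theta\tau$. So the run is $\Theta\tau$-accurate.

(b) Consider one call with $m\ge1$ relaxations. We compare the inner iterates with earlier ones, a device used for subgradient methods in Ref. 19. Let $l\le j<m$, and let $a$ be the normal used at $z^j$. No inequality is violated at $z^l$ by more than $\delta_l$, so $a^T(z^j-z^l)\ge\delta_j-\delta_l$. Hence
$$\|z^{j+1}-z^l\|^2-\|z^j-z^l\|^2\le2\mu\delta_j\delta_l-\mu(2-\mu)\delta_j^2\le\frac{\mu}{2-\mu}\,\delta_l^2. \tag{19}$$

Let $p=\lfloor\log_2(m+1)\rfloor$. For $0\le i<p$, let $l_i$ minimize $\delta_j$ over the block $I_i=\{2^i-1,\dots,2^{i+1}-2\}$, and put $l_p=m$. Then $l_0=0$ and $0<l_{i+1}-l_i\le3\cdot2^i=3|I_i|$. Summing (19) gives
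$$\|z^{l_{i+1}}-z^{l_i}\|^2\le\frac{3\mu}{2-\mu}\sum_{j\in I_i}\delta_j^2.$$
By the Cauchy–Schwarz inequality,
$$\|y^k-y^{k-1}\|^2=\|z^m-z^0\|^2\le\frac{3p\mu}{2-\mu}\sum_{j<m}\delta_j^2.$$
Now use $p\le\log_2(1+m_0)$, sum over the calls, and apply (18). □

## 4. Lower Bounds

We first show that (16) describes the worst case of each scheme for every spectrum, apart from the constants and the term $j=1$. In particular, the exponent $s=2$ is needed for the original scheme.

**Theorem 4.1.** Let $\lambda_1\ge\dots\ge\lambda_n\ge0$, $V>0$, $\varepsilon>0$ and an integer $N\ge2$ satisfy
$$N\le\frac17\sum_{j=2}^N\Big(\ln_+\frac{\lambda_jV}{288N^2\varepsilon}\Big)^s.$$
For $M=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $q=0$, the scheme corresponding to $s$ has an exact run with $V_N\le V$ and $f(x^N)\ge\varepsilon$.

*Proof.* Here $S$ is the nonnegative orthant and $B$ is bilinear. For $\lambda_j>0$, let $b^j$ be the $j$-th unit vector divided by $\sqrt{\lambda_j}$. These vectors are orthonormal for $B$.

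A *round with value $\varphi$* starts at $x=\sqrt\varphi\,b^1$. For $j=2,\dots,N$ in turn, it uses the points
$$y=\omega b^j,\qquad\omega=2^{-i}\sqrt{\lambda_jV/(4N)},\qquad i=0,1,\dots,$$
for as long as $\omega^2\ge8N\varphi$.

These choices satisfy the cuts. The first point for each $j$ has $B(x,y)=0$. Whenever $y^k=\omega b^j$ satisfies the cut, we have $c_k\ge\omega^2$, and so $t_k\le\varphi/\omega^2\le1/(8N)$. By (6), $y^k/2$ then satisfies the next cut.

The step lengths for one $j$ sum to at most $1/(6N)$. Hence the coefficient of $b^1$ in $x$ stays at least $\frac56\sqrt\varphi$. The number of steps in the round is at least
$$\frac1{\ln4}\sum_{j=2}^N\ln_+\frac{\lambda_jV}{32N^2\varphi}. \tag{20}$$

Put $u_j=\ln_+(\lambda_jV/(288N^2\varepsilon))$. Let $p$ be the largest integer with $9^p\varepsilon\le\lambda_1V/(4N)$. The hypothesis implies $p\ge1$. For the damped scheme, use one round with $\varphi=9\varepsilon$. It has at least $\sum_{j=2}^Nu_j/\ln4\ge N$ steps.

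For the original scheme, follow each round by the choice $y=\frac13\sqrt\varphi\,b^1$. This point satisfies the cut, because the coefficient of $b^1$ in $x$ exceeds $\frac23\sqrt\varphi$. Since $0\le y\le x$, the line search takes $t=1$, and a round with value $\varphi/9$ can begin. Use rounds with values $9^p\varepsilon,\dots,9\varepsilon$. Expression (20) vanishes for $\varphi\ge9^{p+1}\varepsilon$, so the total number of steps is at least
$$\frac1{\ln4}\sum_{j=2}^N\sum_{i\ge0}\max\{0,u_j-i\ln9\}\ge\sum_{j=2}^N\frac{u_j^2}{2\ln4\,\ln9}\ge N.$$

In both runs, $f\ge\varepsilon$ throughout. Finally, $x^0$ and all the $y^k$ have squared norm at most $V/(4N)$, so $V_N\le V$. □

We now compare the scheme with other methods. A *gradient-projection method* maintains a linear subspace $E$, initially $\{0\}$. At any point $x\in x^0+E$, it may do either of the following.

- It may enlarge $E$ by $\nabla f(x)$.
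- It may choose a polyhedron $P$ that meets $S$ and is defined by inequalities with normals in $E$, project $x$ onto $S\cap P$, and enlarge $E$ by the difference between the projection and $x^0$. The choice $P=\mathbb R^n$ is allowed.

Its output must lie in $S\cap(x^0+E)$. This class contains the scheme of Section 3.1, accelerated projected gradients, and methods that project onto any number of stored cuts. The next proof follows the classical idea of revealing one coordinate at a time (Ref. 7), with the chain built into the feasible set.

**Theorem 4.2.** Let $N\ge1$ and $\lambda_1\ge\dots\ge\lambda_{N+1}>0$. There is a positive semidefinite LCP in which these are the nonzero eigenvalues of $H$, and a point $x^0\in S\setminus\bar S$, with the following property. Every gradient-projection method that uses at most $N$ projections, and any number of gradients, outputs a point with
$$f(x)\ge\frac{R^2}{(4N+6)\sum_{j=1}^{N+1}\lambda_j^{-1}}\ge\frac{\lambda_{N+1}R^2}{20N^2}.$$

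*Proof.* Let $m=N+2$ and $\lambda_m=0$. Let $W$ be the $m\times m$ lower triangular matrix with ones on the diagonal and twos below it. Let $e\in\mathbb R^m$ be the vector of ones, and let $D=\operatorname{diag}(\lambda_1,\dots,\lambda_m,0,\dots,0)$ have order $2m$. The variables are $x=(z,v,\sigma,u)$, with $z,v\in\mathbb R^m$, $\sigma\in\mathbb R$ and $u\in\mathbb R^{2m}$. Put
$$a=\begin{pmatrix}e\\0\end{pmatrix},\quad A=\begin{pmatrix}W&-I\\-W&I\end{pmatrix},\quad M=\begin{pmatrix}D&a&-A^T\\-a^T&0&0\\A&0&0\end{pmatrix},\quad q=\begin{pmatrix}0\\1\\0\end{pmatrix}.$$
Then $H=\operatorname{diag}(D,0,0)$ and $f(x)=\sum_j\lambda_jz_j^2+\sigma$. Every point of $S$ satisfies
$$z\ge0,\qquad e^Tz\le1,\qquad v=Wz,\qquad\sigma\ge0.$$
Conversely, these conditions together with $u=0$ imply $x\in S$.

Let $x^0$ have $z=(1,0,\dots,0)$, $v=(1,2,\dots,2)$, $\sigma=0$ and $u=0$. The origin is a solution, so $R^2\le\|x^0\|^2=4N+6$.

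Let $F_k$ be the coordinate subspace of $\sigma,z_1,v_1,\dots,z_k,v_k$. Initially $E\subseteq F_1$, and gradients at points of $x^0+F_k$ lie in $F_k$. We claim that, if $E\subseteq F_k$ with $1\le k\le N$, then $E\subseteq F_{k+1}$ after one more projection.

Let $x=(z,v,\sigma,u)$ be that projection, and put $\delta=1-\sum_{i\le k}z_i\ge0$. Define
$$\tilde z=(z_1,\dots,z_k,\delta,0,\dots,0),\qquad\tilde x=(\tilde z,W\tilde z,\sigma,0).$$
Then $\tilde x\in S\cap(x^0+F_{k+1})$. It agrees with $x$ in the coordinates of $F_k$, so it also lies in $P$. In the remaining coordinates, the point being projected agrees with $x^0$. Its squared distance to $\tilde x$ in those coordinates is $2\delta^2$, while its squared distance to $x$ there is at least
$$z_{k+1}^2+(2-v_{k+1})^2=z_{k+1}^2+(2\delta-z_{k+1})^2\ge2\delta^2.$$
The projection is unique, so $x=\tilde x$. This proves the claim.

The output therefore lies in $S\cap(x^0+F_{N+1})$. It has $z_m=0$ and $v_m=2$, and hence $\sum_{j\le N+1}z_j=1$. The Cauchy–Schwarz inequality gives $f(x)\ge1/\sum_{j\le N+1}\lambda_j^{-1}$. The theorem follows from $R^2\le4N+6$ and $(4N+6)(N+1)\le20N^2$. □

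Take $\lambda_j=Lj^{-\alpha}$, or take all $\lambda_j$ equal. It follows that the dimension-free orders $LR^2/N^{2+\alpha}$, $\lambda_1R^2/N^2$ and $\operatorname{tr}(M)R^2/N^3$ in Theorem 3.1 are all optimal among gradient-projection methods.

## 5. Further Observations and Summary

**Remark 5.1.** Inequality (4) cannot be dropped. Let $f(x)=\|x\|^2$ on $S=[-1,1]^2$, and let $\|x^0\|=1$. Choose $y^k=(x^k+u^k)/2$, where $u^k$ is a unit vector orthogonal to $x^k$. These points are bounded and satisfy the cuts, and the line search gives $f_{k+1}=f_k/(1+f_k)$. Thus $f_N=1/(N+1)$, which is incompatible with Corollary 2.1(c) for $r=2$. A solvable convex quadratic program can nevertheless be treated through its optimality conditions, which have the form (1).

**Remark 5.2.** Inequality (4) also holds for $S=\{x\in\mathcal K: Mx+q\in\mathcal K^*\}$, where $\mathcal K$ is a closed convex cone with dual $\mathcal K^*$. So Section 2 and Theorem 3.1 apply unchanged to such conic problems, provided that $M$ is positive semidefinite and a solution exists.

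**Remark 5.3.** For (1), Mangasarian and Shiau (Ref. 20) proved that $d(x,\bar S)\le\kappa\big(f(x)+\sqrt{f(x)}\big)$ on $S$, where $d$ denotes distance and $\kappa$ depends on $M$ and $q$. Hence there is $\nu>0$ with $f(x)\ge\nu\,d(x,\bar S)^2$ for all $x\in S$ with $f(x)\le f(x^0)$. Restart the scheme of Section 3.1 at the current iterate whenever $f$ has been halved. Until a halving occurs, $V_N/f(x^N)\le2/\nu$. By (16), each halving then takes
$$O\Big(1+r\big(\ln_+(2C\lambda_1/\nu)\big)^s+\sqrt{\lambda_{r+1}/\nu}\Big)$$
subproblems, for all integers $r\ge0$ simultaneously. Thus the $r$ largest eigenvalues enter this bound only through a logarithm.

In summary, the worst-case behavior of Shiau's scheme on (1) is governed by the spectrum of $H$ and the quadratic variation $V_N$ of the subproblem solutions. Projection keeps $V_N$ at most $R^2$, and SOR with the most-violation rule does so within a logarithmic factor. For the cyclic rule we have proved only $V_N\le4NR^2$, which gives the spectral gain without the acceleration. We do not know whether the cyclic rule admits an accelerated bound independent of the dimension.
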